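# Exact Admissibility of Lipschitz Continuous Autoencoders in Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

An anomaly detection algorithm is *admissible* if every model that is optimal for normal data has a larger objective value on contaminated data. Kim et al. (2020) proved that $K$-Lipschitz autoencoders with $K<1$, trained with an integral probability metric (IPM), are admissible when the normal and abnormal distributions are far apart. In this work, we weaken their condition for every IPM and every architecture. For the full Lipschitz class, we obtain a necessary and sufficient condition, both for Wasserstein distance on convex domains and for Gaussian maximum mean discrepancy. The condition can hold for arbitrarily close distributions, and it comes with the exact margin at every contamination level. For Wasserstein distance, we also determine exactly how much contamination of the training distribution is tolerated. Finally, with $n$ normal observations in dimension $p\ge3$, all empirical minimizers succeed with high probability once the condition holds with a gap of order $n^{-1/2}+\frac{K}{1-K}n^{-2/(p-1)}$. This order is sharp in $n$, $p$, and $K$.

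## 1 INTRODUCTION

Autoencoder-based anomaly detection fits a reconstruction map to normal data and flags data that the map reconstructs poorly. Training does not by itself guarantee that anomalies are reconstructed poorly. Kim et al. (2020) formalized the missing guarantee as admissibility and established it for contractive autoencoders.

Let $\gamma$ be an IPM, let $\mathbb P^{(0)}$ and $\mathbb P^{(1)}$ be the normal and abnormal distributions, and write
$$\mathbb P^{(\nu)}=(1-\nu)\mathbb P^{(0)}+\nu\mathbb P^{(1)},\qquad D=\gamma(\mathbb P^{(0)},\mathbb P^{(1)}),\qquad T(\mathbb P,h)=\gamma(\mathbb P,h\#\mathbb P),$$
where $h\#$ is the push-forward by $h$. Their Theorem 1 assumes that some $K$-Lipschitz autoencoder $h$, with $K<1$, satisfies
$$T(\mathbb P^{(0)},h)<\epsilon D\quad\text{for some }\epsilon<(1-K)/2. \tag{1}$$
It concludes that the algorithm is admissible and that, for $\nu\in(0,1]$,
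$$T(\mathbb P^{(\nu)},h)-T(\mathbb P^{(0)},h)>\big(\nu(1-K)-2\epsilon\big)D. \tag{2}$$

This leaves open when (1) can be met and whether it is needed. The bound (2) is negative when $\nu$ is small, which is the usual situation in anomaly detection. The theorem also does not address training on finite or contaminated data. We make four contributions.

- For every IPM and every subclass of Lipschitz autoencoders, we replace $D/2$ by a *joint radius* that is never smaller and can be arbitrarily many times larger. (Section 3.2)
- We characterize admissibility for Wasserstein distance and Gaussian maximum mean discrepancy (MMD). For Wasserstein distance, the exact margin is linear in $\nu$, and hence positive at every contamination level whenever the algorithm is admissible. (Section 3.3)
- We identify the exact proportion of training anomalies at which the Wasserstein guarantee breaks down. (Section 3.4)
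- We prove a finite-sample guarantee and a lower bound that matches it up to absolute constants. (Section 3.4)

Section 2 discusses earlier work, Section 3 states the results, and Section 4 gives examples. Appendix A contains the proofs.

## 2 RELATED WORKS

The closest result is Theorem 1 of Kim et al. (2020), and we know of no later improvement of it. Other studies explain why reconstruction can fail. Bouman and Heskes (2025) showed that autoencoders can reconstruct distant anomalies perfectly, and Yamaç et al. (2026) related failures to the geometry of the learned range. Tong et al. (2020) replaced the autoencoder by a Lipschitz discriminator and bounded its sensitivity to contamination. These works do not characterize admissibility.

Our starting estimate is a form of the collage theorem (Barnsley et al., 1986), which bounds the distance to the fixed point of a contraction by the displacement. We use the additional facts that the fixed point of a contractive push-forward is a point mass, and that in important cases one map attains the bound for all distributions at once.

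For kernel metrics, Debes and Tuytelaars (2026) showed that rescalings of Euclidean space are not strict MMD contractions for saturating radial kernels. Ikeda et al. (2019) proved that only affine maps induce bounded composition operators on a family of kernel spaces that includes the Gaussian one. Our MMD result is a rigidity statement of the same kind. It needs a separate proof because MMD controls composition only modulo constant functions.

The finite-sample analysis involves random convex hulls. It combines the leave-one-out argument of Efron (1965) with the device of moving points outward to a larger sphere, due to Dudley (1974) and Bronshtein and Ivanov (1975). Brunel (2017) gives related uniform bounds for the missing volume.

## 3 PROPOSED ANALYSIS

Let $\mathcal X$ be a compact metric space. For a class $\mathcal F$ of bounded measurable real functions, let
$$\gamma(\mathbb P,\mathbb Q)=\sup_{f\in\mathcal F}\Big|\int f\,d(\mathbb P-\mathbb Q)\Big|,$$
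which we assume finite for all Borel probability measures on $\mathcal X$. The 1-Lipschitz functions give Wasserstein distance. The unit ball of the reproducing kernel Hilbert space of a Gaussian kernel gives Gaussian MMD. We write $\delta_c$ for the point mass at $c$.

For $K\in[0,1)$, let $\mathcal H^{(K)}$ be the set of measurable $h:\mathcal X\to\mathcal X$ such that $\gamma(h\#\mathbb P,h\#\mathbb Q)\le K\gamma(\mathbb P,\mathbb Q)$ for all $\mathbb P,\mathbb Q$. This is the hypothesis space of Kim et al. (2020). Fixing an architecture amounts to choosing a subset $\mathcal H\subseteq\mathcal H^{(K)}$.

### 3.1 Formulation of Admissibility

We say that $h$ *separates* if $T(\mathbb P^{(\nu)},h)>T(\mathbb P^{(0)},h)$ for some $\nu\in(0,1]$. Since $T(\cdot,h)$ is convex, this is equivalent to the inequality at $\nu=1$.

**Definition 1.** (Kim et al., 2020) *The algorithm $(T,\mathcal H)$ is admissible if every minimizer of $T(\mathbb P^{(0)},\cdot)$ over $\mathcal H$ separates.*

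The *margin* $\Delta_\nu$ is the infimum of $T(\mathbb P^{(\nu)},h)-T(\mathbb P^{(0)},h)$ over these minimizers. We describe it through quantities that involve no autoencoder.

**Definition 2.** *Let $r_\nu(c)=\gamma(\mathbb P^{(\nu)},\delta_c)$. The radius of $\mathbb P^{(\nu)}$ and the joint radius are*
$$\rho_\nu=\inf_{c\in\mathcal X}r_\nu(c),\qquad R=\inf_{c\in\mathcal X}\max\{r_0(c),r_1(c)\}.$$
*The set of minimizers of $r_\nu$ is denoted by $M_\nu$.*

For Wasserstein distance, $M_\nu$ is the set of geometric medians and $\rho_\nu$ is the mean distance to a median. For every IPM we have $R\ge\rho_0$ and, by the triangle inequality, $R\ge D/2$.

### 3.2 Admissibility for General Integral Probability Metrics

For $s>\rho_0$, put $\Psi_\nu(s)=\inf\{r_\nu(c):r_0(c)<s\}$.

**Theorem 1.** *Let $\gamma$ be any IPM and $\mathcal H\subseteq\mathcal H^{(K)}$.*

*(i) If some $h\in\mathcal H$ satisfies $T(\mathbb P^{(0)},h)<(1-K)R$, then $(T,\mathcal H)$ is admissible.*

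*(ii) If $h\in\mathcal H$ satisfies $T(\mathbb P^{(0)},h)<(1-K)s$, then $s>\rho_0$ and, for all $\nu\in(0,1]$,*
$$T(\mathbb P^{(\nu)},h)\ge(1-K)\Psi_\nu(s)\ge(1-K)(\nu D-s).$$

Theorem 1 contains the earlier theorem. Condition (1) implies the hypothesis of (i), and (ii) with $s=\epsilon D/(1-K)$ gives (2).

### 3.3 Exact Admissibility

We next show that Theorem 1 is exact when the hypothesis space is rich enough.

**Definition 3.** *A class $\mathcal H\subseteq\mathcal H^{(K)}$ is $K$-radial if, for every $c\in\mathcal X$, it contains a map $h_c$ with $T(\mathbb P,h_c)=(1-K)\gamma(\mathbb P,\delta_c)$ for all $\mathbb P$.*

**Theorem 2.** *Let $\mathcal F$ consist of continuous functions and let $\mathcal H$ be $K$-radial. Then $\min_{h\in\mathcal H}T(\mathbb P^{(0)},h)=(1-K)\rho_0$, and the following are equivalent:*

*(a) $(T,\mathcal H)$ is admissible;*

*(b) the hypothesis of Theorem 1(i) holds;*

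*(c) $R>\rho_0$;*

*(d) $r_1(c)>r_0(c)$ for every $c\in M_0$.*

*Moreover, $\Delta_\nu=(1-K)\min_{c\in M_0}\big(r_\nu(c)-\rho_0\big)$, and $(1-K)\Psi_\nu(s)$ is the exact infimum of $T(\mathbb P^{(\nu)},h)$ over the maps in Theorem 1(ii).*

Thus Theorem 1 is optimal for each individual pair of distributions. Theorem 2 applies to two standard IPMs.

**Theorem 3.** *Let $K\in(0,1)$. In each of the following cases, $(T,\mathcal H^{(K)})$ is admissible if and only if $R>\rho_0$.*

*(i) $\gamma$ is Wasserstein distance and $\mathcal X$ is a compact convex subset of a normed space. Here $\mathcal H^{(K)}$ is $K$-radial with $h_c(x)=c+K(x-c)$, and*
$$\Delta_\nu=\nu(1-K)\min_{c\in M_0}\big(r_1(c)-r_0(c)\big). \tag{3}$$

*(ii) $\gamma$ is Gaussian MMD and $\mathcal X\subset\mathbb R^p$ has nonempty interior. Here $\mathcal H^{(K)}$ consists of the constant maps and is $0$-radial.*

In words, the algorithm is admissible exactly when the abnormal distribution is farther than the normal distribution from every center of the normal distribution. The criterion does not depend on $K$.

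The value of the minimum in Theorem 2 also shows when (1) can be met. It is equivalent to $D>2\rho_0$ in case (i), and to $D>2\rho_0/(1-K)$ in case (ii).

Even under (1), formula (3) gives a stronger conclusion for optimal autoencoders. On $M_0$ we have $r_1-r_0\ge D-2\rho_0$, and (1) gives $(1-K)\rho_0<\epsilon D$. Hence
$$\Delta_\nu>\nu(1-K-2\epsilon)D>0\qquad\text{for all }\nu\in(0,1],$$
whereas the right side of (2) is negative for $\nu<2\epsilon/(1-K)$.

### 3.4 Training with Contaminated and Finite Data

In this subsection, $\gamma$ is Wasserstein distance, $K\in(0,1)$, and $\mathcal X$ is a compact convex subset of the Euclidean unit ball of $\mathbb R^p$, with $p\ge3$. All minimizations are over $\mathcal H^{(K)}$, and $h_c(x)=c+K(x-c)$.

Implementations commonly train with a reconstruction error, so we consider
$$L(\mathbb Q,h)=\int\|x-h(x)\|\,d\mathbb Q(x).$$
The next proposition relates it to $T$.

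**Proposition 1.** *(i) A map $h$ minimizes $L(\mathbb Q,\cdot)$ if and only if $h=h_c$ on the convex hull of the support of $\mathbb Q$ for some median $c$ of $\mathbb Q$. In that case, $c$ can be taken to be the fixed point of $h$, and $h$ also minimizes $T(\mathbb Q,\cdot)$.*

*(ii) Let $\mathbb P_n$ be the empirical measure of $n\ge p(p+1)/2+2$ independent observations from a Lebesgue density. Almost surely, $L(\mathbb P_n,\cdot)$ and $T(\mathbb P_n,\cdot)$ have the same minimizers.*

Now suppose that a proportion $\alpha$ of the training distribution is abnormal. The function $\alpha\mapsto\rho_\alpha$ is continuous and concave on $[0,1]$. Let $\alpha^*$ be its smallest maximizer.

**Theorem 4.** *We have $\rho_{\alpha^*}=R$. For $\alpha\in[0,1)$, every minimizer of $L(\mathbb P^{(\alpha)},\cdot)$ separates if and only if $\alpha<\alpha^*$.*

That is, contamination is tolerated exactly as long as adding more anomalies increases the radius of the training distribution. The next theorem is the sample version.

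**Theorem 5.** *Let $\alpha<\alpha^*$ and $g=R-\rho_\alpha$. Let $\mathbb P_n$ be the empirical measure of $n$ independent observations from $\mathbb P^{(\alpha)}$, and let $k\ge1$ be an integer with $6\sqrt{k/n}\le g$. With probability at least $1-2^{1-k}$, every minimizer $h$ of $L(\mathbb P_n,\cdot)$ satisfies, for all $\nu\in(0,1]$,*
$$T(\mathbb P^{(\nu)},h)-T(\mathbb P^{(0)},h)\ge\nu(1-K)\Big(g-6\sqrt{\tfrac kn}\Big)-\frac{80K}{1-\alpha}\Big(\frac kn\Big)^{2/(p-1)}.$$
*For the minimizers $h_c$, with $c$ a sample median, the last term can be omitted.*

Define
$$\tau_n=n^{-1/2}+\frac K{1-K}\,n^{-2/(p-1)}.$$
With uncontaminated training data, Theorem 5 shows that all empirical minimizers separate with probability at least $1-2^{1-k}$ whenever $R-\rho_0>80k\tau_n$. An argument through $\gamma(\mathbb P_n,\mathbb P^{(0)})$ would give only the rate $n^{-1/p}$ (Dudley, 1969). The order $\tau_n$ cannot be improved.

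**Theorem 6.** *Let $\mathcal X$ be the unit ball. For all $n\ge1$, $p\ge3$, and $K\in(0,1)$, there are distributions $\mathbb P^{(0)}$ and $\mathbb P^{(1)}$, the first having a density, such that*
$$R-\rho_0\ge\min\{1,\tau_n\}/200$$
*and the following holds. With probability at least $1/8$ over $n$ independent observations from $\mathbb P^{(0)}$, some common minimizer of $L(\mathbb P_n,\cdot)$ and $T(\mathbb P_n,\cdot)$ does not separate.*

The truncation at $1$ is unavoidable because $R\le1$ on the unit ball. Theorems 5 and 6 show that $K$, which does not affect population admissibility, governs the cost of extrapolating outside the convex hull of the sample. Selecting the minimizer $h_c$ removes that cost.

## 4 EXAMPLES

All examples use Euclidean Wasserstein distance and the class $\mathcal H^{(K)}$. In the first two, $\mathcal X$ is any compact convex set containing both supports.

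**Example 1.** (Change of location) Let $\mathbb P^{(0)}$ not be concentrated on a line, and let $\mathbb P^{(1)}$ be its translate by $\mu$. The algorithm is admissible for every $\mu\ne0$. Condition (1) requires $\|\mu\|>2\rho_0$. For the uniform distribution on the unit ball of $\mathbb R^p$, this means $\|\mu\|>2p/(p+1)$, which is nearly the diameter of the support when $p$ is large.

**Example 2.** (Change of scale) Let $X\sim\mathbb P^{(0)}\ne\delta_0$ be symmetric about $0$, and let $\mathbb P^{(1)}$ be the law of $\lambda X$. For every $\lambda>1$, the algorithm is admissible and $\alpha^*=1$. Condition (1) requires $\lambda>3$. The ratio $R/(D/2)=2\lambda/(\lambda-1)$ is unbounded.

**Example 3.** (A nonconvex domain) Let $\mathcal X=\{0,1,3\}$, $K=1/2$, and let $\mathbb P^{(0)}$ have masses $(0.6,0.1,0.3)$. For $\mathbb P^{(1)}=(0.65,0,0.35)$, we have $R>\rho_0$ but admissibility fails. For $\mathbb P^{(1)}=\delta_1$, we have $R=\rho_0$ but admissibility holds. Hence the criterion of Theorem 3 does not extend to every IPM on every domain.

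## 5 CONCLUSION

We strengthened the admissibility theorem for Lipschitz continuous autoencoders for all IPMs, and made it exact for Wasserstein distance on convex domains and for Gaussian MMD. For Wasserstein distance, we also found the exact tolerance to contamination and the sharp finite-sample threshold for empirical minimizers. Bottleneck architectures are covered by Theorem 1, but the necessity results apply to them only if they are radial. Section 3.4 assumes an exact Lipschitz constraint and does not cover squared or penalized training objectives.

## APPENDIX A: PROOFS

### A.1 Proof of Theorem 1

Fix $h\in\mathcal H^{(K)}$ and $c_0\in\mathcal X$, and put $c_{j+1}=h(c_j)$. For every $\mathbb P$,
$$\gamma(\mathbb P,\delta_{c_{j+1}})\le T(\mathbb P,h)+\gamma(h\#\mathbb P,h\#\delta_{c_j})\le T(\mathbb P,h)+K\gamma(\mathbb P,\delta_{c_j}).$$
Iterating gives
$$(1-K)\limsup_j\gamma(\mathbb P,\delta_{c_j})\le T(\mathbb P,h), \tag{4}$$
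with the same sequence $(c_j)$ for all $\mathbb P$.

If $T(\mathbb P^{(0)},h)<(1-K)s$, then $r_0(c_j)<s$ for all large $j$. Thus $s>\rho_0$, and $r_\nu(c_j)\ge\Psi_\nu(s)$ for these $j$. Applying (4) to $\mathbb P^{(\nu)}$ gives the first inequality in (ii). The second follows from
$$r_\nu(c)\ge\gamma(\mathbb P^{(\nu)},\mathbb P^{(0)})-r_0(c)=\nu D-r_0(c).$$

Under the hypothesis of (i), every minimizer $h$ satisfies $T(\mathbb P^{(0)},h)<(1-K)R$. By the definition of $R$, $r_0(c)<R$ forces $r_1(c)\ge R$, so $\Psi_1(R)\ge R$. Part (ii) now gives $T(\mathbb P^{(1)},h)\ge(1-K)R>T(\mathbb P^{(0)},h)$. ∎

### A.2 Proof of Theorem 2

Each map $c\mapsto\gamma(\mathbb P,\delta_c)$ is a supremum of continuous functions, so it is lower semicontinuous. Hence the infima in Definition 2 are attained and $M_0$ is compact. Taking a cluster point of $(c_j)$ in (4), we find for each $h\in\mathcal H$ a point $c$ with
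$$T(\mathbb P,h)\ge(1-K)\gamma(\mathbb P,\delta_c)=T(\mathbb P,h_c)\qquad\text{for all }\mathbb P.$$
It follows that the minimum of $T(\mathbb P^{(0)},\cdot)$ is $(1-K)\rho_0$. If $h$ is a minimizer, its point $c$ lies in $M_0$. Conversely, $h_c$ is a minimizer for every $c\in M_0$. This proves the formula for $\Delta_\nu$. The maps $h_c$ with $r_0(c)<s$ show that $(1-K)\Psi_\nu(s)$ is the exact infimum.

The value of the minimum gives (b)⇔(c). Since $R$ is attained, (c) fails exactly when some $c$ satisfies $r_0(c)\le\rho_0$ and $r_1(c)\le\rho_0$. This gives (c)⇔(d). Theorem 1 gives (b)⇒(a). If (d) fails at $c\in M_0$, then $h_c$ is a minimizer that does not separate, so (a)⇒(d). ∎

### A.3 Proof of Theorem 3

By Theorem 2, it suffices to prove the assertions within (i) and (ii).

**(i)** The class $\mathcal H^{(K)}$ is the set of $K$-Lipschitz self-maps of $\mathcal X$. One inclusion follows by testing on point masses. The other holds because $f\circ h$ is $K$-Lipschitz when $f$ is 1-Lipschitz and $h$ is $K$-Lipschitz (see also Patrini et al., 2018, Lemma A.1).

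Each $h\in\mathcal H^{(K)}$ therefore has a unique fixed point $c$. The test function $\|\cdot-c\|$ gives
$$\int\|x-h(x)\|\,d\mathbb P\ \ge\ T(\mathbb P,h)\ \ge\int\big(\|x-c\|-\|h(x)-c\|\big)\,d\mathbb P\ \ge\ (1-K)\int\|x-c\|\,d\mathbb P. \tag{5}$$
By convexity, $h_c$ maps $\mathcal X$ into itself, and it gives equality throughout (5). Since $\gamma(\mathbb P,\delta_c)=\int\|x-c\|\,d\mathbb P$, the class is $K$-radial. Also $r_\nu=(1-\nu)r_0+\nu r_1$, which yields (3).

**(ii)** After rescaling, the kernel is $\kappa(x,y)=e^{-\|x-y\|^2/2}$. Let $\mathbb H$ be its Hilbert space of functions on $\mathbb R^p$, and write $\kappa_x=\kappa(x,\cdot)$. Then $\gamma(\mathbb P,\mathbb Q)=\|\int\kappa_x\,d(\mathbb P-\mathbb Q)\|_{\mathbb H}$.

Every $f\in\mathbb H$ has a Fourier representation $f(x)=\mathbb E[\psi(W)e^{i\langle W,x\rangle}]$, with $W$ standard Gaussian and $\mathbb E|\psi(W)|^2<\infty$. By Cauchy–Schwarz, $f$ extends to an entire function with $|f(z)|\le C_fe^{\|\operatorname{Im}z\|^2}$. By the Riemann–Lebesgue lemma, $f$ vanishes at infinity on $\mathbb R^p$.

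Let $h\in\mathcal H^{(K)}$. A finitely supported signed measure of total mass zero is a multiple of a difference of probability measures. Hence the linear map
$$\sum_ia_i\kappa_{x_i}\mapsto\sum_ia_i\kappa_{h(x_i)}\qquad\Big(x_i\in\mathcal X,\ \sum_ia_i=0\Big)$$
is well defined and has norm at most $K$. Extend it by continuity, and by zero on the orthogonal complement of its domain, to an operator $V$ on $\mathbb H$. The vector $v=\kappa_{h(x)}-V\kappa_x$ does not depend on $x\in\mathcal X$, and $\|v\|_{\mathbb H}\ge1-K>0$.

Fix an interior point $x_0$ and any other point $x_1$ of $\mathcal X$. Put $x_t=x_0+t(x_1-x_0)$ and
$$E_y(t)=(V^*\kappa_y)(x_t)+v(y),\qquad y\in\mathbb R^p,\ t\in\mathbb C.$$
Each $E_y$ is entire of order at most $2$, and $E_y(t)\to v(y)$ as $t\to+\infty$. Whenever $x_t\in\mathcal X$, in particular for small real $t$, we have $E_y(t)=\kappa(h(x_t),y)>0$. For such $t$ and all $j\in\mathbb Z$, direct computation gives
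$$E_{(j+1)y}(t)\,E_{(j-1)y}(t)=e^{-\|y\|^2}E_{jy}(t)^2.$$
By the identity theorem, this holds on $\mathbb C$. At any point of $\mathbb C$, the orders of vanishing of the functions $E_{jy}$ thus form a two-sided arithmetic progression of nonnegative integers. Such a progression is constant, so $E_y$ and $E_0$ have the same zeros with the same multiplicities. By Hadamard's factorization theorem, $E_y/E_0$ is the exponential of a polynomial.

For small real $t$, we have $\log|E_y(t)/E_0(t)|=\langle h(x_t),y\rangle-\|y\|^2/2$. Taking for $y$ the coordinate vectors shows that $h(x_t)=w(t)$ near $0$, for a polynomial map $w:\mathbb R\to\mathbb R^p$. By the identity theorem again, $E_y(t)=\kappa(w(t),y)$ for all real $t$ and all $y$.

If $w$ were nonconstant, letting $t\to+\infty$ would give $v(y)=0$ for all $y$, a contradiction. So $w\equiv h(x_0)$. At $t=1$ we obtain $\kappa_{h(x_1)}=\kappa_{h(x_0)}$, and therefore $h$ is constant. Conversely, the constant map with value $c$ lies in $\mathcal H^{(0)}$ and has objective value $\gamma(\mathbb P,\delta_c)$. The class is thus $0$-radial. ∎

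### A.4 Proof of Proposition 1

**(i)** By (5), both objectives have minimum $(1-K)\min_c\int\|x-c\|\,d\mathbb Q$. Every map that agrees on the support with $h_c$, for a median $c$, attains this value in both.

Conversely, let $h$ minimize $L(\mathbb Q,\cdot)$ and have fixed point $c$. The point $h(x)$ lies in the ball with center $c$ and radius $K\|x-c\|$. The unique point of this ball nearest to $x$ is $h_c(x)$. Optimality therefore forces $c$ to be a median and $h=h_c$ almost everywhere. By continuity, $h=h_c$ on the support.

Let $x=\sum_i\lambda_ix_i$ be a convex combination of support points. Then
$$\|h(x)-h_c(x)\|^2+K^2\sum_i\lambda_i\|x-x_i\|^2=\sum_i\lambda_i\|h(x)-h_c(x_i)\|^2\le K^2\sum_i\lambda_i\|x-x_i\|^2,$$
where the inequality uses $h_c(x_i)=h(x_i)$. Thus $h(x)=h_c(x)$.

**(ii)** We first describe an arbitrary minimizer $h$ of $T(\mathbb Q,\cdot)$. Equality holds in the last two inequalities of (5), and the fixed point $c$ is a median. Translate so that $c=0$. Then $\|h(x)\|=K\|x\|$ on the support.

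By Kantorovich–Rubinstein duality, there is a coupling $(X,Y)$ of $\mathbb Q$ and $h\#\mathbb Q$ with
$$\mathbb E\|X-Y\|=T(\mathbb Q,h)=\mathbb E\|X\|-\mathbb E\|Y\|.$$
So $Y$ lies almost surely on the segment from $0$ to $X$. The events $\{X=0\}$ and $\{Y=0\}$ have equal probability, and hence coincide almost surely. Write $\theta(x)=x/\|x\|$, with $\theta(0)=0$. Then $\theta(Y)=\theta(X)$, so $\theta(h(X))$ and $\theta(X)$ have the same law.

For support points $x,x'$, expanding $\|h(x)-h(x')\|^2\le K^2\|x-x'\|^2$ gives
$$\langle\theta(h(x)),\theta(h(x'))\rangle\ge\langle\theta(x),\theta(x')\rangle.$$
Both sides integrate to $\|\mathbb E\theta(X)\|^2$ under $\mathbb Q\otimes\mathbb Q$. Thus $\langle h(x),h(x')\rangle=K^2\langle x,x'\rangle$ almost everywhere, and by continuity for all support points. Undoing the translation, we obtain $h(x)=c+KU(x-c)$ on the support, where $U$ is an orthogonal matrix preserving the law of $\theta(X-c)$.

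Now let $\mathbb Q=\mathbb P_n$. The observations $x_1,\dots,x_n$ are almost surely distinct, so $J=\{i:x_i\ne c\}$ has at least $n-1$ elements. There is a permutation $\xi$ of $J$ with
$$U\theta(x_i-c)=\theta(x_{\xi(i)}-c),\qquad x_i\ne c,\qquad i\in J. \tag{6}$$
For fixed $J$ and $\xi$, the set $S$ of tuples $(c,U,x_1,\dots,x_n)$ satisfying (6) with $U$ orthogonal and $U\ne I$ is semialgebraic.

Fix also $(c,U)$. A fixed point $i$ of $\xi$ confines $x_i$ to the proper affine subspace $c+\ker(U-I)$. In a cycle of length $\ell\ge2$, one point confines each of the other $\ell-1$ points to a ray, which has total codimension $(\ell-1)(p-1)\ge\ell$. The fiber of $S$ over $(c,U)$ therefore has dimension at most $np-(n-1)$.

The pairs $(c,U)$ form a set of dimension $p(p+1)/2\le n-2$, so $\dim S<np$. The projection of $S$ onto the sample coordinates is thus Lebesgue null. There are finitely many pairs $(J,\xi)$, so almost surely $U=I$ for every minimizer of $T(\mathbb P_n,\cdot)$. Every such map minimizes $L(\mathbb P_n,\cdot)$, and (i) gives the converse. ∎

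### A.5 Proof of Theorem 4

The function $r_\alpha(c)$ is continuous, convex in $c$, and affine in $\alpha$, and both variables range over compact convex sets. The minimax theorem (Sion, 1958) gives
$$\max_\alpha\rho_\alpha=\min_c\max_\alpha r_\alpha(c)=R.$$
Consequently, for $\alpha<\alpha^*$ and every $c$,
$$(\alpha^*-\alpha)\big(r_1(c)-r_0(c)\big)=r_{\alpha^*}(c)-r_\alpha(c)\ge R-r_\alpha(c). \tag{7}$$

Let $\alpha<\alpha^*$, and let $h$ be a minimizer with fixed point $c$. By Proposition 1, $c\in M_\alpha$ and $h=h_c$ on the support of $\mathbb P^{(0)}$. Since $R>\rho_\alpha$, (5) and (7) give
$$T(\mathbb P^{(1)},h)\ge(1-K)r_1(c)>(1-K)r_0(c)=T(\mathbb P^{(0)},h).$$

Now let $\alpha^*\le\alpha<1$. For $\beta\in(\alpha,1]$ and $c_\beta\in M_\beta$, concavity gives
$$r_\beta(c_\beta)=\rho_\beta\le\rho_\alpha\le r_\alpha(c_\beta),$$
so $r_1(c_\beta)\le r_0(c_\beta)$. A cluster point $c$ as $\beta\downarrow\alpha$ lies in $M_\alpha$ and satisfies $r_1(c)\le r_0(c)$. Then $h_c$ is a minimizer that does not separate. ∎

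### A.6 Proof of Theorem 5

We write $\sigma$ for the uniform probability measure on the unit sphere.

**Lemma 1.** *Let $X_1,\dots,X_N$, with $N\ge2$, be independent and identically distributed in the unit ball of $\mathbb R^p$, $p\ge3$. Then*
$$\mathbb E\operatorname{dist}\big(X_N,\operatorname{conv}\{X_1,\dots,X_{N-1}\}\big)\le20N^{-2/(p-1)}.$$

*Proof.* Let $d_i\le2$ be the distance from $X_i$ to the convex hull of the other points. If $d_i>0$, projection onto that hull yields a unit vector $u_i$ with $\langle u_i,X_i-X_j\rangle\ge d_i$ for all $j\ne i$. Choose $s_i\ge1$ so that $y_i=X_i+s_iu_i$ has norm $2$. For two such indices, the inequality $\|a+b\|^2\ge4\langle a,b\rangle$ gives
$$\|y_i-y_j\|^2\ge4\langle X_i-X_j,\,s_iu_i-s_ju_j\rangle\ge4(d_i+d_j).$$
Put $w_i=\sqrt{d_i/2}$. Then $\|y_i/2-y_j/2\|\ge w_i+w_j$, so the open spherical caps with centers $y_i/2$ and angular radii $w_i$ are disjoint.

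For $\lambda\in[0,1]$ and $t\in[0,\pi]$, concavity gives $\sin(\lambda t)\ge\lambda\sin t$. A cap of angular radius $w$ therefore has measure
$$\frac{\int_0^w\sin^{p-2}t\,dt}{\int_0^\pi\sin^{p-2}t\,dt}\ge(w/\pi)^{p-1}.$$
Hence $\sum_i\big(d_i/(2\pi^2)\big)^{(p-1)/2}\le1$. Since $p\ge3$, Jensen's inequality gives $N^{-1}\sum_id_i\le2\pi^2N^{-2/(p-1)}$. The claim follows from exchangeability and $2\pi^2<20$. ∎

*The sample hull.* Let $C$ be the convex hull of the sample. Take $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations. They are nonempty because $6\sqrt{k/n}\le g\le2$. By Lemma 1 and Markov's inequality, with probability at least $1/2$ the mean distance under $\mathbb P^{(\alpha)}$ to the hull of a given block is at most $40(k/n)^{2/(p-1)}$. The blocks are independent and their hulls lie in $C$. So, with probability at least $1-2^{-k}$,
$$\int\operatorname{dist}(x,C)\,d\mathbb P^{(\alpha)}\le40(k/n)^{2/(p-1)}. \tag{8}$$

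*The sample median.* There is a map $\phi$ from $\mathbb R^p$ into a Hilbert space with $\|\phi(x)-\phi(y)\|^2=\|x-y\|$ (Schoenberg, 1938). Put $m=\int\phi\,d(\mathbb P_n-\mathbb P^{(\alpha)})$. For a sample median $c$ and a point $c'\in M_\alpha$,
$$r_\alpha(c)-\rho_\alpha\le\int\big(\|x-c\|-\|x-c'\|\big)\,d(\mathbb P^{(\alpha)}-\mathbb P_n)=2\langle m,\phi(c)-\phi(c')\rangle\le2\sqrt2\,\|m\|.$$
For independent $X,X'\sim\mathbb P^{(\alpha)}$, we have $\mathbb E\|m\|^2=\mathbb E\|X-X'\|/(2n)\le1/n$. Changing one observation changes $\|m\|$ by at most $\sqrt2/n$. The bounded differences inequality (McDiarmid, 1989) therefore gives $\Pr(\|m\|>n^{-1/2}+t)\le e^{-nt^2}$. Take $t=\sqrt{k/n}$. With probability at least $1-e^{-k}$, every sample median satisfies
$$r_\alpha(c)\le\rho_\alpha+6\sqrt{k/n}. \tag{9}$$

*Conclusion.* The events (8) and (9) hold together with probability at least $1-2^{1-k}$. Assume both, and let $h$ be a minimizer with fixed point $c$. By Proposition 1, $c$ is a sample median and $h=h_c$ on $C$. Both maps are $K$-Lipschitz, so $\|h(x)-h_c(x)\|\le2K\operatorname{dist}(x,C)$. Since $\mathbb P^{(0)}\le\mathbb P^{(\alpha)}/(1-\alpha)$,
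$$T(\mathbb P^{(0)},h)\le L(\mathbb P^{(0)},h)\le(1-K)r_0(c)+\frac{80K}{1-\alpha}(k/n)^{2/(p-1)}.$$
The last term is absent if $h=h_c$.

By (7) and (9), together with $g-6\sqrt{k/n}\ge0$ and $0<\alpha^*-\alpha\le1$, we have $r_1(c)-r_0(c)\ge g-6\sqrt{k/n}$. Thus (5) gives
$$T(\mathbb P^{(\nu)},h)\ge(1-K)r_0(c)+\nu(1-K)\big(g-6\sqrt{k/n}\big).$$
Subtracting the two bounds completes the proof. ∎

### A.7 Proof of Theorem 6

We give two constructions with atoms and then smooth them. In both, $\mathbb P^{(1)}=\delta_y$ and
$$h=h_c\circ\operatorname{pr}_C,\qquad C=\operatorname{conv}\{y,X_1,\dots,X_n\}, \tag{10}$$
where $c$ is a sample median and $\operatorname{pr}_C$ is the Euclidean projection onto $C$. This map is $K$-Lipschitz, and by Proposition 1(i) it minimizes both empirical objectives. We also use that a point carrying more than half of the sample is the unique sample median.

*First construction.* Let $y$ be a unit vector, $a=1/(12\sqrt n)$, and $\mathbb P^{(0)}=(\tfrac12+a)\delta_{-y}+(\tfrac12-a)\delta_y$. For every $z\in\mathcal X$,
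$$r_0(z)\ge1+2a\langle z,y\rangle,\qquad r_1(z)\ge1-\langle z,y\rangle.$$
Hence $R\ge1$ and $\rho_0=r_0(-y)=1-2a$, so $R-\rho_0\ge n^{-1/2}/6$.

If $a$ were $0$, a strict majority of the sample would equal $y$ with probability at least $1/4$. The Kullback–Leibler divergence from that case is at most $4a^2$ per observation. By Pinsker's inequality, the actual probability is at least $1/4-a\sqrt{2n}>1/8$. On this event $c=y$, and
$$T(\mathbb P^{(1)},h)=0<(1-K)\rho_0\le T(\mathbb P^{(0)},h).$$

*Second construction.* Put $B=\frac K{1-K}n^{-2/(p-1)}$ and $s=\min\{1/4,B/33\}$. Let $\mathbb P^{(0)}=\frac34\delta_0+\frac14\sigma$ and $\|y\|=\frac14+s$. Then
$$r_0(z)\ge\tfrac14+\tfrac12\|z\|,\qquad r_1(z)\ge\tfrac14+s-\|z\|.$$
Thus $\rho_0=r_0(0)=1/4$. Averaging the two bounds with weights $2/3$ and $1/3$ gives $R-\rho_0\ge s/3$.

By Markov's inequality, a strict majority of the sample equals $0$ with probability at least $1/2$. On this event $c=0\in C$ and $h=K\operatorname{pr}_C$.

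Let $t=\frac12n^{-2/(p-1)}$. For a unit vector $v$, the cap $\{x:\langle x,v\rangle>1-t\}$ has base radius $b\le\sqrt{2t}\le1$. Its measure is
$$\frac{\int_0^bu^{p-2}(1-u^2)^{-1/2}\,du}{2\int_0^1u^{p-2}(1-u^2)^{-1/2}\,du}\le\frac{b^{p-1}}2\le\frac1{2n}.$$
The caps around the nonzero observations therefore cover at most half of the sphere. Let $x$ be an uncovered unit vector. Since $\|y\|\le1/2\le1-t$, we have $\langle x,z\rangle\le1-t$ for all $z\in C$. As $0\in C$,
$$\|\operatorname{pr}_Cx\|^2\le\langle x,\operatorname{pr}_Cx\rangle\le1-t,$$
so $\|\operatorname{pr}_Cx\|\le1-t/2$. It follows that $\int\|\operatorname{pr}_Cx\|\,d\sigma\le1-t/4$. By (5),
$$T(\mathbb P^{(0)},h)\ge\tfrac14\big(1-K(1-t/4)\big)=(1-K)\Big(\frac14+\frac B{32}\Big)>(1-K)\|y\|=T(\mathbb P^{(1)},h).$$

*Smoothing.* One of the two constructions has
$$R-\rho_0\ge\max\Big\{\frac{n^{-1/2}}6,\ \min\Big\{\frac1{12},\frac B{99}\Big\}\Big\}\ge\frac{\min\{1,\tau_n\}}{105}.$$
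For that construction, replace $X_i$ by $(1-\eta)X_i+\eta W_i$, where the $W_i$ are independent and uniform on the ball. The new law has a density and lies within Wasserstein distance $2\eta$ of the old one. The gap $R-\rho_0$ thus changes by at most $4\eta$.

Fix an outcome in the majority event and let $\eta\to0$. All medians of the perturbed sample converge to the unique original median. The hulls converge in Hausdorff distance, so the maps (10) converge uniformly. For maps in $\mathcal H^{(K)}$,
$$|T(\mathbb P,h)-T(\mathbb P',h')|\le2\gamma(\mathbb P,\mathbb P')+\sup_x\|h(x)-h'(x)\|.$$
Hence the strict inequality $T(\mathbb P^{(1)},h)<T(\mathbb P^{(0)},h)$ persists for all small $\eta$. The majority event has probability strictly greater than $1/8$. By Fatou's lemma, a sufficiently small fixed $\eta$ gives both the stated probability and the stated gap. ∎

### A.8 Proofs of Examples

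*Example 1.* Let $X\sim\mathbb P^{(0)}$. The function $F(c)=\mathbb E\|X-c\|$ is strictly convex on $\mathbb R^p$ because $\mathbb P^{(0)}$ is not concentrated on a line. Its unique minimizer $c_0$ lies in $\mathcal X$, since projection onto $\mathcal X$ does not increase $F$. For $\mu\ne0$,
$$r_1(c_0)=F(c_0-\mu)>F(c_0)=r_0(c_0),$$
which is condition (d) of Theorem 2. Finally, $D=\|\mu\|$, and $\rho_0=p/(p+1)$ for the uniform distribution on the unit ball.

*Example 2.* By symmetry and convexity, $0$ is a median of every mixture. Thus $\rho_\alpha=(1+\alpha(\lambda-1))\rho_0$, which gives $\alpha^*=1$ and $R=\lambda\rho_0$. The coupling $(X,\lambda X)$ and the test function $\|\cdot\|$ give $D=(\lambda-1)\rho_0$.

*Example 3.* Here $\gamma(\mathbb P,\mathbb Q)=|\mathbb P\{0\}-\mathbb Q\{0\}|+2|\mathbb P\{3\}-\mathbb Q\{3\}|$. Written as $(h(0),h(1),h(3))$, the $\frac12$-Lipschitz maps are
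$$(0,0,0),\quad(1,1,1),\quad(3,3,3),\quad(0,0,1),\quad(1,1,0).$$
Their objective values at $\mathbb P^{(0)}$ are $1$, $1.2$, $2$, $0.7$, and $0.9$. So $M_0=\{0\}$, $\rho_0=1$, and the unique minimizer is $h=(0,0,1)$. The first abnormal distribution has $r_1(0)=1.05$ and $T(\mathbb P^{(1)},h)=0.7$. The second has $r_1(0)=1$ and $T(\mathbb P^{(1)},h)=1$. ∎
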